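# Diameter of Abstract Polytopes: Limits of Local Topology

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eisenbrand, Hähnle and Rothvoß proved a superlinear lower bound on the diameter of their base abstraction of polyhedra. We prove a superpolynomial lower bound for a much narrower class: abstract polytopes which, as simplicial complexes, are PL manifolds outside a skeleton of polylogarithmic dimension. A superpolynomial bound with a skeleton of logarithmic dimension would imply that there are simplicial spheres of superpolynomial diameter. The case of spheres remains open.

**Keywords:** abstract polytopes, disjoint coverings, Hirsch conjecture, simplicial spheres

## 1. INTRODUCTION

It is not known whether the diameter of a $d$-dimensional polyhedron with $n$ facets is bounded by a polynomial. The quasi-polynomial bound of Kalai and Kleitman [11] and the bound of Larman [13] use very little geometry. Eisenbrand, Hähnle and Rothvoß [8] showed that both hold for a *base abstraction*. This is a graph $G$ whose vertices are $d$-subsets of a set of $n$ *symbols*, subject to one condition.

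i) Any two vertices $u,v$ are joined by a path of vertices containing $u\cap v$.

Let $D(d,n)$ be the largest diameter of such a graph. The main theorem of [8] is $D(\lfloor\sqrt n/2\rfloor,n)=\Omega(n^{3/2})$. With Razborov, the same authors improved this to $D(n/4,n)=\Omega(n^2/\log n)$ [9], the largest published lower bound we know of.

A lower bound of this kind says more if the example has more of the properties of a polytope. An *abstract polytope* [2] also satisfies the following two conditions.

ii) Two vertices are adjacent exactly when they share $d-1$ symbols.

iii) Every set of $d-1$ symbols lies in zero or two vertices.

We add a topological condition. The subsets of the vertices of $G$ form a simplicial complex. If $G$ comes from a simple polytope, a simplex with $j$ symbols corresponds to a face of codimension $j$, and its link is the piecewise linear (PL) sphere dual to that face. For an integer $k\ge0$ we require the following.

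iv) The link of every simplex with more than $k$ symbols is a PL sphere.

Let $D_k(d,n)$ be the largest diameter under i)–iv). Then $D_0\le D_1\le\dots\le D$. The case $k=0$ is that of closed connected PL manifolds, and it includes all simple polytopes.

Our main result (Theorem 4) is that there is a constant $c>0$ such that, for all sufficiently large $d$,
$$D_k(d,d^4)\ \ge\ d^{\,c\log\log k}\qquad\text{whenever }(\log d)^{22}\le k\le d .$$
Logarithms are to base 2. So no polynomial bound follows from i)–iii), even if all faces of dimension less than $d-\lceil(\log d)^{22}\rceil$ are known to be dual to PL spheres. The range of $k$ cannot be extended to $O(\log d)$ unless spheres themselves have superpolynomial diameter (Theorem 1).

The topological step applies to every base abstraction. We show (Theorem 3) that
$$D_{18r^3}(d,Q^2d^3)\ \ge\ \tfrac12 D(r,Q)\qquad\text{for }d\ge18r^3Q .$$
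Thus any lower bound on $D$ carries over to $D_k$ with a polynomial change of parameters, where $k$ depends only on the original dimension $r$.

### Related abstractions

Santos [17] surveys the problem for simplicial complexes. He reports Hähnle's conjecture, which would give $D(d,n)\le d(n-1)$ and hence the same bound for manifolds. Kim [12] and Bogart and Kim [4] study subset partition graphs, and obtain superlinear bounds under analogues of ii) and iii). Criado and Santos [5] construct closed pseudomanifolds of exponential diameter, but these violate i). Spheres exceeding the Hirsch bound $n-d$ by a constant factor were found by Mani and Walkup [14] (see also [6]), and such polytopes by Santos [16].

On the positive side, Adiprasito and Benedetti [1] prove the Hirsch bound for flag complexes satisfying i) and ii). Benedetti and Menara [3] obtain the bound $2^k(n-d)$ when only the links of simplices with at least $k$ symbols are assumed to be flag. Theorem 1 is a simple statement of the same kind.

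Our construction borrows two ideas from [8]: completing disjoint coverings from a supply by Hall's theorem, and the mesh, which passes gradually from one set of symbols to another. It also uses Reed–Solomon codes, Forney's concatenation [10] and Shamir's secret sharing [18].

## 2. LAYER FAMILIES AND LAYERED CODES

A *connected layer family* is a sequence of disjoint nonempty families of $d$-sets, called layers, with the following property. If $u$ and $v$ lie in two layers, then each layer in between has a member containing $u\cap v$. Its *height* is the number of layers. The distance classes from a vertex of a base abstraction form such a family, and the largest possible height is $D(d,n)+1$ [8, Lemma 1].

We need a version whose members may have different sizes. A *partial word* of length $r$ over an alphabet $Y$ is a partial function from $[r]$ to $Y$. We regard it as a set of *entries* (position, letter). It is a *word* if it has $r$ entries.

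A *layered code* of height $H$ is a sequence $\mathcal K_1,\dots,\mathcal K_H$ of nonempty sets of partial words, each closed under taking subsets, that satisfies the two conditions below. A partial word is *shared* if it lies in two different layers.

a) *Extension:* a shared partial word is not maximal in any layer containing it.

b) *Connectivity:* $\mathcal K_s\cap\mathcal K_u\subseteq\mathcal K_t$ for $s<t<u$.

The *agreement* of the code is the largest size of a shared partial word, or $0$ if there is none. The code is *full* if all maximal members of its layers are words. In that case a) just says that the agreement is less than $r$.

For example, the words of length two over $\mathbb Z_3$, sorted by their sum, generate a full layered code of height $3$ and agreement $1$.

**LEMMA 1.** *An $r$-dimensional connected layer family with $Q$ symbols yields a layered code of the same height, of length $r$, with $Q$ letters.*

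PROOF. Let $\mathcal K_t$ consist of all orderings of the members of layer $t$, together with their subsets. No word is shared. The letters of a partial word in $\mathcal K_s\cap\mathcal K_u$ are distinct and lie in some member of each layer in between. That member has an ordering which extends the partial word. □

We use the following standard facts; see [15]. Manifolds may have boundary.

- A shellable complex in which each simplex of codimension one lies in at most two maximal simplices is a PL ball or sphere [7].
- Links in PL balls and spheres are PL balls or spheres. The infinite cones over them are PL manifolds, and so are products of PL manifolds.
- The boundary of a PL manifold is a PL manifold without boundary. In a polytopal subdivision it is the union of the cells of codimension one that lie in exactly one maximal cell.
- If a simplicial complex is a PL manifold without boundary near an interior point of a simplex, then the link of that simplex is a PL sphere.
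- A polytopal complex can be triangulated without new vertices.

## 3. AN UPPER BOUND ON THE DIAMETER

Let $\triangle_s(d,n)$ be the largest diameter of the dual graph of a PL sphere of dimension less than $d$ with at most $n$ symbols.

**THEOREM 1.** *For $0\le k<d$,*
$$D_k(d,n)<\bigl(D(k+1,n)+1\bigr)\bigl(\triangle_s(d,n)+1\bigr)\le2^kn\bigl(\triangle_s(d,n)+1\bigr).$$

PROOF. Let $\mathcal L_0,\dots,\mathcal L_\ell$ be the distance classes from a vertex, and put $p=\triangle_s(d,n)+1$. Let $\mathcal L_i'$ consist of the $(k+1)$-subsets of the vertices in $\mathcal L_{ip}$.

By iv), two vertices with $k+1$ common symbols have distance less than $p$. So the $\mathcal L_i'$ are disjoint. They inherit connectivity from the $\mathcal L_i$, and hence $\lfloor\ell/p\rfloor\le D(k+1,n)$. Finally, $D(k+1,n)\le2^kn-1$ by [8, Theorem 2]. □

## 4. A LOWER BOUND ON THE DIAMETER

Sections 4.1–4.3 construct short layered codes of large height. Section 4.4 turns an arbitrary layered code into an abstract polytope satisfying iv).

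### 4.1 Disjoint coverings by curves

Fix integers $2\le K<R$, put $\Theta=R^K$, and let $q\ge\Theta^4$ be a power of two. The set $[R]$ has at most $\Theta$ nonempty subsets of size at most $K$, and at most $\Theta$ subsets of size less than $K$.

Given distinct $\alpha_1,\dots,\alpha_R\in\mathbb F_q$, we identify a polynomial $f$ with the word $(f(\alpha_i))_{i\in[R]}$. For a partial word $T$ with $e\ge1$ entries, let $\lambda(T)$ be the coefficient of $X^{e-1}$ in its interpolating polynomial of degree less than $e$. This is a linear form in the letters of $T$, and all its coefficients are nonzero.

Put $Z_I=\prod_{i\in I}(X-\alpha_i)$. We choose the $\alpha_i$ so that
$$\lambda(Z_I|_J)\ne0\qquad\text{whenever }J\not\subseteq I\text{ and }|J|\le|I|+1\le K.\tag{1}$$
To see that this is possible, recall that $\lambda(X^a|_J)$ is the complete homogeneous symmetric polynomial of degree $a-|J|+1$ in $(\alpha_j)_{j\in J}$. So the left side of (1) is a polynomial of degree at most $K$ in the $\alpha_i$. It is nonzero: if $j\in J\setminus I$ and all other variables are set to zero, it becomes $\alpha_j^{|I|-|J|+1}$. The product of these polynomials and of all differences $\alpha_i-\alpha_j$ with $i<j$ has degree at most $K\Theta^2+R^2<q$. It therefore does not vanish on all of $\mathbb F_q^R$.

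A partial word is *generic* if $\lambda$ is nonzero on all its nonempty subsets. For $1\le e\le K$, an *$e$-curve* is a polynomial of degree less than $e$ in which every set of $e$ entries is generic. Any $e+1$ entries of an $e$-curve have $\lambda=0$. This gives the following.

> (∗) Let $f$ be an $e$-curve, and let $g$ be a generic partial word or a curve other than $f$. Then $f\cap g$ is generic and has at most $e$ entries. It has fewer than $e$ entries if $g$ is an $e$-curve.

**LEMMA 2.** *Some of the $e$-curves can be coloured, with $q/4$ colours, so that every generic partial word with fewer than $e$ entries lies on an $e$-curve of each colour.*

PROOF. A generic partial word with fewer than $e-1$ entries can be extended generically, since at most $\Theta$ letters are excluded at a new position. So it suffices to cover the generic $S$ with exactly $e-1$ entries.

Let $I$ be the domain of $S$, and let $f_S$ be its interpolating polynomial of degree less than $e-1$. The polynomials of degree less than $e$ through $S$ are $f_S+\mu Z_I$ with $\mu\in\mathbb F_q$. By (1), all but at most $\Theta$ of them are $e$-curves.

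Take a set of $q/4$ field elements as colours. Give a curve the colour $\mu$ if its leading coefficient is $\mu$. The remaining curves form the supply. Call $(S,\mu)$ a *demand* if $S$ lies on no curve of colour $\mu$, and join it to all supply curves through $S$.

Each demand has at least $3q/4-\Theta\ge\Theta^2$ neighbours. Each supply curve contains at most $\Theta$ sets $S$, and each $S$ has at most $\Theta$ demands. So a supply curve has at most $\Theta^2$ neighbours. By Hall's theorem the demands can be matched to distinct supply curves, which we colour accordingly. □

### 4.2 A mesh with small agreement

We keep the parameters $K,R,q$.

**LEMMA 3.** *There are nonempty sets $\Gamma(j,x)$, for $j\in[K]$ and $x\in[q/8]$, of words of length $R$ over $2q$ letters with the following property. Let $u\in\Gamma(j,x)$ and $v\in\Gamma(j',x')$, where $j\le j'$ and $(j,x)\ne(j',x')$. Then $|u\cap v|\le K$, and $u\cap v$ lies in a word of $\Gamma(j'',x'')$ for every $j''\in[j,j']$ and every $x''$.*

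PROOF. The alphabet consists of two copies $A,B$ of $\mathbb F_q$. A partial word $S$ thus splits into parts $S_A,S_B$. Put $a_j=K+1-j$ and $b_j=j$. Name the colours of Lemma 2 by pairs $(\kappa,x)\in\{0,1\}\times[q/8]$. For both values of $\kappa$, the set $\Gamma(j,x)$ contains all words of the following two kinds.

- *Kind A.* Write an $a_j$-curve of colour $(\kappa,x)$ in the letters $A$. Overwrite it with a generic partial word $P$ in the letters $B$, where $|P|\le b_j$. If $|P|=b_j$, then $P$ must not lie on a $b_j$-curve with a colour $(1-\kappa,\cdot)$.
- *Kind B.* Write a $b_j$-curve of colour $(\kappa,x)$ in the letters $B$. Overwrite it with a generic partial word $P$ in the letters $A$, where $|P|\le a_j$. If $|P|=a_j$, then $P$ must not lie on an $a_j$-curve with a colour $(\kappa,\cdot)$.

Let $\mathcal C_j$ be the set of all $S$ such that $S_A,S_B$ are generic, $|S_A|\le a_j$, $|S_B|\le b_j$, and at least one inequality is strict. Such an $S$ has at most $K$ entries.

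Every $S\in\mathcal C_j$ lies in a word of every $\Gamma(j,x)$. Indeed, suppose $|S_A|<a_j$ and take $P=S_B$. Some $\kappa$ satisfies the condition of kind A, because $b_j$ entries lie on at most one $b_j$-curve. Lemma 2 then gives a curve of colour $(\kappa,x)$ through $S_A$. If $|S_B|<b_j$, use kind B in the same way.

It remains to show that $S=u\cap v$ lies in $\mathcal C_{j''}$. If $u$ and $v$ have the same kind, their curves differ. By (∗), the parts $S_A,S_B$ are therefore generic in all cases, with $|S_A|\le a_{j'}$ and $|S_B|\le b_j$. This settles the case $j<j'$.

Let $j=j'$, and suppose that $|S_A|=a_j$ and $|S_B|=b_j$. By (∗) the words have different kinds. Say $u$ has kind A with parameter $\kappa$, and $v$ has kind B with parameter $\kappa'$. The set $P$ of $u$ lies on the curve of $v$, so $\kappa'\ne1-\kappa$. The set $P$ of $v$ lies on the curve of $u$, so $\kappa\ne\kappa'$. This is a contradiction. □

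Concatenation with these sets multiplies the height by $K$ and the size of the alphabet by only $16$.

**LEMMA 4.** *Suppose a full layered code has length $r$, height $H$, at most $q/8$ letters and agreement at most $\gamma r$, where $\gamma+K/R<1$. Then there is a full layered code of length $rR$ and height $KH$, with $2q$ letters and agreement at most $(\gamma+K/R)rR$.*

PROOF. Order the pairs $(j,t)\in[K]\times[H]$ lexicographically. The words of layer $(j,t)$ arise from the words $w\in\mathcal K_t$ by replacing each letter $w_i$ with any block from $\Gamma(j,w_i)$. Consider two words in layers $(j,t)<(j',t')$, arising from $w$ and $w'$, and a layer $(j'',t'')$ in between.

If $j<j'$, Lemma 3 applies to every block. So the common entries extend to a word of layer $(j'',t'')$, built from any word of $\mathcal K_{t''}$.

If $j=j'$, choose a word $w''\in\mathcal K_{t''}$ containing $w\cap w'$. Copy the blocks of the first word at the at most $\gamma r$ positions where $w_i=w_i'$, and apply Lemma 3 at the others.

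In both cases there are at most $\gamma rR+rK$ common entries. □

### 4.3 Powers and arrays

Lemma 4 increases the length faster than the height. The next lemma makes up for this, since it raises the height to a power at little cost in length.

**LEMMA 5.** *Suppose a full layered code has length $r$, height $H$, agreement $\sigma$ and at most $q$ letters, where $q$ is a prime power. Let $m,\nu\ge1$ satisfy $m\sigma<r$, $m\nu<q$ and $H\le q^\nu$. Then there is a layered code of length $r(m\nu+1)$ and height $H^m$ with $q^{2m}$ letters.*

PROOF. Regard the letters as elements of $\mathbb F_q$. Choose distinct polynomials $f_1,\dots,f_H$ of degree less than $\nu$. The new positions form $r$ blocks, each indexed by $m\nu+1$ distinct field elements.

For $\mu\ge0$, let $\mathcal P_\mu(t)$ consist of the partial words over $\mathbb F_q^2$ for which there are a word $w\in\mathcal K_t$ and a set $E\subseteq[r]$ with $|E|\le\sigma$ such that the following hold in each block $g$.

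- The first components are the values of a polynomial $w_gX^\mu+(\text{terms of degree}<\mu)$.
- If $g\notin E$, the second components are the values of a polynomial $f_t(X)X^\mu+(\text{terms of degree}<\mu)$.
- If $g\in E$, the block has at most $\mu+\nu$ entries.

These sets are closed under taking subsets. By interpolation, a partial word with at most $\mu$ entries per block lies in every $\mathcal P_\mu(t)$. We also claim the following.

> If $S\in\mathcal P_\mu(s)\cap\mathcal P_\mu(u)$ with $s<u$, then $S$ has at most $\mu+\nu$ entries per block, and $S\in\mathcal P_\mu(t)$ for $s\le t\le u$.

A block in one of the two sets $E$ satisfies the bound by definition. In any other block, the second components lie on two distinct polynomials of degree less than $\mu+\nu$. For the second assertion, let $E''$ be the set of blocks with more than $\mu$ entries. The two words $w$ agree on $E''$. So $|E''|\le\sigma$, and their common restriction extends to a word $w''\in\mathcal K_t$. Then $w''$ and $E''$ show that $S\in\mathcal P_\mu(t)$, since the other blocks can be interpolated. This proves the claim.

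Order $[H]^m$ lexicographically. Layer $(t_1,\dots,t_m)$ consists of the partial words over $(\mathbb F_q^2)^m$ whose $i$-th component lies in $\mathcal P_{(i-1)\nu}(t_i)$ for each $i$.

Let $S$ lie in two layers whose indices first differ in place $i$, and consider a layer in between. Its conditions on the components before $i$ are the same as in those two layers. Component $i$ satisfies its condition by the claim. The later components satisfy theirs because $S$ has at most $i\nu$ entries per block. This proves b).

For a), take any layer containing $S$. Since $m\sigma<r$, some block avoids all $m$ sets $E$. This block has an unused position. We add an entry there by evaluating the $2m$ polynomials of the block. □

The next construction spreads a code over many positions, so that every large set of entries determines its layer. We use it both here and in Section 4.4.

Take a layered code of length $r$ and height $H\ge2$ over $Y$. Let $M>r^2$, and let $q$ be a prime power with $q\ge M$ and $q>|Y|$. By a), different layers have different maximal members, so
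$$H\le(|Y|+1)^r\le q^r.\tag{2}$$
Choose distinct polynomials $f_1,\dots,f_H$ of degree less than $r$, and distinct $\alpha_1,\dots,\alpha_M\in\mathbb F_q$.

An *array* is a partial function from $[M]\times[r]$ to $Y\times\mathbb F_q$. So it has $M$ rows and $r$ columns, and each entry carries a letter and a *tag*. A column is *heavy* if it has more than $r$ entries. Let $\mathcal A_t$ be the set of arrays that have a *witness* $(w,g)$. This means that $w\in\mathcal K_t$, that $g$ lies in the domain of $w$, and that the following hold.

- Every nonempty column $h$ lies in the domain of $w$, and all its entries have the letter $w_h$.
- In column $g$ and in every heavy column, an entry in row $i$ has the tag $f_t(\alpha_i)$.

To *fill* row $i$ means to put the entry $(w_g,f_t(\alpha_i))$ at position $(i,g)$.

**LEMMA 6.**

1. *A witness remains valid when entries are deleted or rows are filled.*
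2. *If $S\in\mathcal A_s\cap\mathcal A_u$ with $s<u$, then $S$ has no heavy column, and $S\in\mathcal A_t$ for $s<t<u$.*
3. *Let $S\in\mathcal A_t$ have a heavy column $g$, and let $S\subseteq S'\in\mathcal A_{t'}$. Then $t'=t$, and $S'$ has a witness of the form $(w,g)$.*

PROOF. Part 1 is immediate. In part 2, a heavy column would force $f_s=f_u$. The letters of the nonempty columns form a partial word in $\mathcal K_s\cap\mathcal K_u$. By b) and a), it extends to some $w\in\mathcal K_t$ with an additional position $g$. Column $g$ is empty, so $(w,g)$ is a witness. In part 3, $t'=t$ follows from parts 1 and 2, and any heavy column can serve as the column of a witness. □

The arrays with at most one entry per row are partial words of length $M$ over $[r]\times Y\times\mathbb F_q$. By Lemma 6 they form a full layered code of height $H$ and agreement at most $r^2$. We call it the *row code*.

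**THEOREM 2.** *There is $c_1>0$ such that for all sufficiently large $N$ and all $1\le m\le N$ there is a layered code of length at most $N^7$, with at most $N^{14m}$ letters, and of height at least $N^{c_1m\log\log N}$.*

PROOF. For a large integer $K$, put $R=K^4$ and $b=\lceil K\log K\rceil$. Let $q_0$ be the least power of two with $q_0\ge R^{4K}$. Start with the code whose only layer is generated by one word of length one. Apply Lemma 4 with $q=q_0,16q_0,\dots,16^{b-1}q_0$.

The result is full, with length $R^b$ and height $K^b$. It has at most $q_1=16^bq_0=2^{O(K\log K)}$ letters. The ratio of its agreement to its length is at most $bK/R<1/K$. So Lemma 5 applies with $m=\nu=K$ and $q=q_1$. It gives a code of height at least $2^{K^2\log^2K}$ whose length and number of letters are at most $2^{CK^2\log K}$, for an absolute constant $C$.

Choose $K$ maximal with $2^{CK^2\log K}\le N$. Then $K^2\log K=\Theta(\log N)$ and $\log K=\Theta(\log\log N)$. We obtain a code of length at most $N$, with at most $N$ letters, and of height $H\ge N^{c_1\log\log N}$.

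Pass to its row code, with $M=N^4$ and a field of size in $[N^4,2N^4)$. This code has at most $2N^6$ letters and agreement at most $N^2$. Apply Lemma 5 again, with the given $m$, with $\nu=N$, and with a power of two $q\in[2N^6,4N^6)$. The condition $H\le q^\nu$ holds by (2). The result has height $H^m$, length $N^4(mN+1)\le N^7$, and $q^{2m}\le N^{14m}$ letters. □

### 4.4 The lower bound construction

Take a layered code of length $r$ and height $H\ge2$ with $Q$ letters. Let $M\ge3r^2Q$, let $q\in[M,2M)$ be a power of two, and form the sets $\mathcal A_t$. Put $d'=6rM-1$.

A *state* is a pair $S=(S^1,S^2)\in\mathcal A_t\times\mathcal A_{t'}$ for some *times* $t,t'$ with $|t-t'|\le1$. We view it as one array with $M$ rows and $2r$ columns, whose positions we call *sites*. Subsets of states are states. The purpose of the two halves is that one can keep the time while the other is rewritten.

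Identify $Y\times\mathbb F_q$ with $[p]$, where $p=Qq$. Let $T$ be the triangulated disc with the triangles
$$\{o,x_{y-1},x_y\}\quad(\textit{inner triangles}),\qquad\{z_y,x_{y-1},x_y\}\quad(\textit{ears}),\qquad y\in[p].$$
The points $z_y$ are *tips*, and the other points are *bases*. Form the join of one copy of $T$ for each site and one further base $c_i$ for each row $i$.

A simplex $\tau$ of this join has at most one tip at each site. Reading the tip $z_y$ as the entry $y$ gives an array $S(\tau)$. Let $\mathcal X$ be the subcomplex of all $\tau$ for which $S(\tau)$ is a state. Its maximal simplices contain all $c_i$ and a triangle at every site.

The complex $\mathcal X$ is shellable. To see this, list the inner triangles of $T$ by increasing $y$, then list the ears, and order the maximal simplices lexicographically. Suppose $\tau'<\tau$ first differ at a site where they have the triangles $\phi'<\phi$. Some inner triangle $\phi''<\phi$ shares an edge with $\phi$ and contains $\phi\cap\phi'$. Replacing $\phi$ by $\phi''$ in $\tau$ adds no tip. So it gives an earlier neighbour of $\tau$ in $\mathcal X$ that contains $\tau\cap\tau'$. Hence $\mathcal X$ and all its links are PL balls or spheres.

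We now cut $\mathcal X$ so that every new symbol involves a tip. Realize $\mathcal X$ in a standard simplex. Let $h_i$ be the sum of the coordinates of the tips in row $i$, minus the sum of the coordinates of the bases in row $i$. Put
$$B=|\mathcal X|\cap\{h_1=\dots=h_M=0\}.$$

Call a simplex of $\mathcal X$ *balanced* if in each row it has either no point, or both a tip and a base. Rows of the first kind are *free*, and the others are *occupied*. The supports of the points of $B$ are exactly the nonempty balanced simplices. So $B$ is a polytopal complex whose cells correspond to the balanced simplices, with the same inclusions, and we identify the two. The cell $\tau$ has dimension
$$|\tau|-(\text{number of occupied rows})-1.$$

The cells of dimension zero are the pairs of a tip and a base in the same row. By filling the free rows, we see that every cell lies in a *top cell*, that is, in a maximal simplex of $\mathcal X$ with a tip in every row. A top cell has $6r+1$ points per row, so its dimension is $d'$.

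A *wall* is a cell of dimension $d'-1$ that lies in exactly one top cell. Let $\Sigma$ be the union of the walls, triangulated without new vertices. Its maximal simplices have $d'$ symbols. They are the vertices of our graph, and the edges are given by ii). The *carrier* of a simplex of $\Sigma$ is the smallest cell containing it.

A cell is *large* if it has more than $2r^2$ occupied rows. The state of a large cell has a heavy column. A cell that is not large has dimension less than $12r^3$. So every simplex with more than $12r^3$ symbols has a large carrier.

**LEMMA 7.** *If a simplex of $\Sigma$ has a large carrier, then its link is a PL sphere.*

PROOF. Let $\rho$ be a large cell, let $F$ be its set of free rows, and let $g$ be a heavy column of $S(\rho)$. We first show that $B$ is a PL manifold near each relative interior point of $\rho$.

Let $i\in F$. By Lemma 6, a state containing $S(\rho)$ has only one possible entry at the site $(i,g)$, and this entry can always be added or deleted. Let $T_i$ be the disc at this site formed by the inner triangles and the ear of that entry. Then the link of $\rho$ in $\mathcal X$ is the join of the discs $T_i$, $i\in F$, and of a complex $\Lambda$. The complex $\Lambda$ is itself a link in $\mathcal X$, so it is a PL ball or sphere, possibly the empty sphere.

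Write $C$ for the infinite cone. Near a point with support $\rho$, the cone $C\mathcal X$ coincides with
$$\mathbb R^\rho\times\prod_{i\in F}CT_i\times C\Lambda.\tag{3}$$

There is a PL homeomorphism $CT_i\to\mathbb R\times\mathbb R_{\ge0}^2$ whose first coordinate is the restriction of $h_i$. Indeed, the zero set of $h_i$ in $T_i$ is an arc that cuts off the tip and divides $T_i$ into two discs. So $T_i$ is PL homeomorphic to
$$\{(\xi,\eta)\in\mathbb R\times\mathbb R^2_{\ge0}:\ |\xi|+\eta_1+\eta_2=1\}$$
in such a way that $h_i$ and $\xi$ have the same sign. Subdivide so that this map is simplicial and both discs are subcomplexes. Rescale the image of each vertex by a positive factor so that $\xi=h_i$ there. Then extend linearly over the cone of each triangle.

Now impose on (3) the equations that define $B$. The forms $h_i$ of the occupied rows, together with the sum of all coordinates, are linearly independent on $\mathbb R^\rho$. Their equations therefore only eliminate coordinates of $\mathbb R^\rho$. For $i\in F$, the equation $h_i=0$ expresses the coordinate $\xi$ of $CT_i$ as a linear function on $C\Lambda$. So $B$ is locally PL homeomorphic to the product of a Euclidean space, $(\mathbb R^2_{\ge0})^F$ and $C\Lambda$. This product is a PL manifold.

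Every cell containing a large cell is large. Hence the relative interiors of the large cells form an open subset $U$ of $B$, and $U$ is a PL manifold. Its boundary is $U\cap|\Sigma|$. This boundary is a PL manifold without boundary and is open in $|\Sigma|$, which proves the lemma. □

Since $d'-1>12r^3$, Lemma 7 gives condition iii), and it gives condition iv) with $k=12r^3$. The next lemma gives i).

**LEMMA 8.** *For every simplex $\sigma$ of $\Sigma$, including the empty one, the maximal simplices containing $\sigma$ induce a connected graph.*

PROOF. Let $\rho$ be the carrier of $\sigma$. If $\rho$ is large, the claim follows from Lemma 7. So assume that $\rho$ has a free row $i_0$. We connect first the top cells containing $\rho$, then the walls, and then the simplices.

*Top cells.* A *flip* joins two top cells containing $\rho$ that differ at a single site, where their triangles share an edge. At each site, the inner triangles containing the points of $\rho$ are consecutive. So top cells with the same state are connected by flips. An entry outside $S_0=S(\rho)$ can be deleted by a flip, provided its row has another entry.

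It therefore suffices to consider the states that equal $S_0$ in the occupied rows and have an entry in every free row. Each of them belongs to a top cell containing $\rho$. Two of them are connected by flips if one contains the other.

For $e=1,2$, the set $I^e=\{t:S_0^e\in\mathcal A_t\}$ is an interval by Lemma 6. Put
$$\Pi=\{(t,t')\in I^1\times I^2:\ |t-t'|\le1\}.$$
An array has *type* $(e,t)$ if it arises from $S_0$ by filling all free rows according to some witness for $S_0^e\in\mathcal A_t$.

Let $(t,t')\in\Pi$. An array of type $(1,t)$, an array of type $(2,t')$, and their union are all states. So all arrays of these two types are connected to each other. Moreover, the times $(t,t')$ of any state under consideration lie in $\Pi$, and this state is connected to one of type $(1,t)$. To reach it, fill the free rows according to a witness for the first half, and then delete all other entries in these rows.

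It remains to note that $\Pi$ is connected under changing one coordinate at a time. If $I^1\cap I^2=\emptyset$, then $\Pi$ has one element. Otherwise every pair in $\Pi$ shares a coordinate with a pair $(t,t)\in\Pi$, and consecutive pairs of this form are joined through $(t,t+1)$.

*Walls.* All top cells contain $c_{i_0}$, and $\rho$ does not. So for each top cell $\tau\supseteq\rho$, the cell $\tau-c_{i_0}$ is a wall containing $\rho$. If $\tau$ and $\tau'$ differ by a flip, these two walls share the cell $(\tau\cap\tau')-c_{i_0}$.

Any other wall $\omega\supseteq\rho$ arises from a top cell $\tau$ by deleting one point and leaving all rows occupied, since freeing a row would lower the dimension by $6r$. It shares the cell $\omega-c_{i_0}$ with the wall $\tau-c_{i_0}$. In both cases the shared cell contains $\rho$, has all rows occupied, and has dimension $d'-2$.

*Simplices.* Every maximal simplex containing $\sigma$ lies in a wall containing $\rho$. Each such wall is a triangulated polytope, so its maximal simplices containing $\sigma$ are connected. Suppose two walls share a cell of dimension $d'-2$ containing $\rho$. This cell has a simplex with $d'-1$ symbols that contains $\sigma$, and that simplex gives an edge between the two walls. □

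**THEOREM 3.** *Suppose there is a layered code of length $r$ and height $H\ge2$ with $Q$ letters. Then for every $d\ge18r^3Q$,*
$$D_{18r^3}(d,Q^2d^3)\ge(H-1)/2.$$
*In particular, $D_{18r^3}(d,Q^2d^3)\ge D(r,Q)/2$ for all such $d$.*

PROOF. Construct $\Sigma$ with $M=\lfloor(d+1)/6r\rfloor\ge3r^2Q$. By Lemmas 7 and 8, it satisfies i)–iv) with $k=12r^3$.

For each maximal simplex $u$, choose times $(t,t')$ for the state of its carrier, and put $\theta(u)=t$. If $u$ and $v$ are adjacent, then $u\cap v$ has a large carrier, whose state has a heavy column. By Lemma 6, the times of $u$ and $v$ agree in the half containing this column. Hence $|\theta(u)-\theta(v)|\le2$.

For each $t$, fill all rows of the empty array in $\mathcal A_t$, and pair the result with the empty array. This is the state of a top cell $\tau$ and of the wall $\tau-c_1$. Its first half has a heavy column, so $\theta=t$ on this wall. The diameter is therefore at least $(H-1)/2$.

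A row has $2rp$ tips and $2r(p+2)+1\le4rp$ bases. So the number of symbols of $\Sigma$ is at most
$$8r^2p^2M\le32r^2Q^2M^3\le Q^2d^3/2.$$

Finally, let $j=d-d'$, so that $0\le j<6r$. If $j>0$, take the join of $\Sigma$ with the boundary of a $j$-simplex. This adds at most $6r$ symbols, and it replaces the graph by its Cartesian product with a complete graph. Conditions i)–iii) and the diameter bound are preserved. Condition iv) holds with $k=12r^3+6r\le18r^3$, since joins of PL spheres are PL spheres.

The last assertion follows from Lemma 1. □

Theorems 2 and 3 together give the main result.

**THEOREM 4.** *There is a constant $c>0$ such that for all sufficiently large $d$ and all integers $k$ with $(\log d)^{22}\le k\le d$,*
$$D_k(d,d^4)\ge d^{\,c\log\log k}.$$

PROOF. Put
$$N=\bigl\lfloor\min\{k^{1/22},d^{1/44}\}\bigr\rfloor,\qquad m=\Bigl\lfloor\frac{\log d}{28\log N}\Bigr\rfloor.$$
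For large $d$ we have $N\ge\lfloor\log d\rfloor$ and $1\le m\le N$. Theorem 2 gives a code of length $r\le N^7$ with $Q\le N^{14m}\le\sqrt d$ letters. Also $N^m\ge d^{1/56}$ and $\log\log N\ge\frac12\log\log k$. So the height of this code is at least $d^{(c_1/112)\log\log k}$.

We have $18r^3\le N^{22}\le\min\{k,\sqrt d\}$. Hence $d\ge18r^3Q$ and $Q^2d^3\le d^4$, and Theorem 3 gives the claim. □

## 5. FINAL REMARKS

Theorem 4 does not decide whether simplicial spheres, manifolds or polytopes have polynomial diameter. For simplices with at most $k$ symbols we prove only the connectivity in Lemma 8, and we do not claim that the remaining links are polytopal. A polynomial bound for spheres would have to use more than conditions i)–iv) with $k\ge(\log d)^{22}$, for example the topology of the links of the smallest simplices.

We have not optimized the exponent $22$. By Theorem 1, a superpolynomial bound with $k=O(\log n)$ would settle the question for spheres. It would be interesting to know whether every $k$ with $k/\log n\to\infty$ can be reached.

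## 6. REFERENCES

[1] K. Adiprasito and B. Benedetti. The Hirsch conjecture holds for normal flag complexes. *Math. Oper. Res.*, 39:1340–1348, 2014.

[2] I. Adler, G. Dantzig, and K. Murty. Existence of A-avoiding paths in abstract polytopes. *Math. Programming Stud.*, 1:41–42, 1974.

[3] B. Benedetti and G. Menara. Diameter bounds for complexes that are close to flag or close to normal. arXiv:2611.08071, 2026.

[4] T. C. Bogart and E. D. Kim. Superlinear subset partition graphs with dimension reduction, strong adjacency, and endpoint count. arXiv:1409.7133.

[5] F. Criado and F. Santos. The maximum diameter of pure simplicial complexes and pseudo-manifolds. arXiv:1603.06238.

[6] F. Criado and F. Santos. Topological prismatoids and small simplicial spheres of large diameter. arXiv:1807.03030.

[7] G. Danaraj and V. Klee. Shellings of spheres and polytopes. *Duke Math. J.*, 41:443–451, 1974.

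[8] F. Eisenbrand, N. Hähnle, and T. Rothvoß. Diameter of polyhedra: limits of abstraction. In *Proc. 25th Symposium on Computational Geometry*, 2009.

[9] F. Eisenbrand, N. Hähnle, A. Razborov, and T. Rothvoß. Diameter of polyhedra: limits of abstraction. *Math. Oper. Res.*, 35:786–794, 2010.

[10] G. D. Forney. *Concatenated Codes*. MIT Press, 1966.

[11] G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bull. Amer. Math. Soc.*, 26:315–316, 1992.

[12] E. D. Kim. Polyhedral graph abstractions and an approach to the Linear Hirsch Conjecture. arXiv:1103.3362.

[13] D. G. Larman. Paths on polytopes. *Proc. London Math. Soc.*, 20:161–178, 1970.

[14] P. Mani and D. W. Walkup. A 3-sphere counterexample to the $W_v$-path conjecture. *Math. Oper. Res.*, 5:595–598, 1980.

[15] C. P. Rourke and B. J. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.

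[16] F. Santos. A counterexample to the Hirsch conjecture. *Ann. of Math.*, 176:383–412, 2012.

[17] F. Santos. Recent progress on the combinatorial diameter of polytopes and simplicial complexes. *TOP*, 21:426–460, 2013.

[18] A. Shamir. How to share a secret. *Comm. ACM*, 22:612–613, 1979.
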